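# Passivity Limits for Persistent Mixtures of Best Response and Smith Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certório, Chang, Martins, Nuzzo and Shoukry proved that broad convex cones of hybrid learning rules are δ-passive, and hence reach Nash equilibria in contractive games. A hybrid rule describes agents who draw a component rule afresh at each revision. We ask whether the guarantee survives when agents keep their rule and redraw it at a finite rate $q$. We consider components that are conic combinations of the best response and Smith rules, with positive mean best response weight. For these, δ-passivity holds on each bounded payoff range for all sufficiently large $q$ if and only if the two weights have nonnegative covariance. For agents alternating between pure best response and pure Smith, every $q\in(0,\infty)$ admits a strongly contractive multi-population game with a periodic orbit, although $q=0$ and $q=\infty$ both give convergence. For the same agents and large $q$, convergence fails on an open set of initial states in an affine game with one population and three strategies. Along solutions with a given payoff bound, a redraw rate linear in the Lipschitz constant of the game restores convergence. The three-strategy example shows that this order cannot be lowered.

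## 1 Introduction

Many learning rules steer a large population to the Nash equilibria of any contractive game [2]. The common reason is δ-passivity [3,4], a property of the rule that can be checked without knowing the game. Certório et al. [1] established it for two convex cones of hybrid rules. Both cones contain all conic combinations of the best response and Smith rules.

A hybrid rule models an agent who picks a component at random, independently at each revision [1,5]. Real agents, and programs that alternate between algorithms, are likely to keep a rule for some time. This paper examines how far the independence assumption can be relaxed.

### 1.1 Studying Passivity for Persistent Mixtures

One might expect persistence to be harmless. If agents never change rules, the storage functions of the subpopulations add up, and convergence follows as in Zusai [6]. If they redraw infinitely often, [1] applies. We show that the guarantee can fail at every rate in between.

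Other work on hybrid rules treats potential games and related payoff mechanisms [7,8], or equilibrium selection [9]. Kara, Martins and Arcak [10] study memory in the revision clock of a single rule and give sufficient conditions for convergence. Converse results in [11,12] use linearization to destabilize higher-order dynamics that are not passive. To our knowledge, δ-passivity has not been decided for agents who switch among δ-passive rules at a finite rate.

### 1.2 Contributions and Structure of the Paper

We work in the cone spanned by the best response and Smith rules, with positive mean best response weight.

1. For bounded payoffs and fast redraws, the sign of one covariance decides δ-passivity. It also decides convergence in all contractive multi-population games (Corollary 1).
2. The two pure rules can cycle in a strongly contractive multi-population game at every finite positive redraw rate (Theorem 2 and Example 1).
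3. For bounded payoffs, a redraw rate linear in the Lipschitz constant suffices (Theorem 1). When the covariance is sufficiently negative, this order is necessary even for one population with three strategies (Theorem 3).

The framework is in §2 and §3, and the main problem is in §4. The results are stated in §5 and proved in §6, with one computation left to the Appendix.

## 2 Framework and Problem Formulation

A population has strategies $1,\dots,n$, a state $x$ in the simplex $\mathbb X$, and a payoff vector $p\in\mathbb R^n$.

**Notation.** The unit vectors are $e_i$, and vector inequalities are entrywise. Define the nonnegative vectors $g,h,\pi$ by
$$g_i=\max_jp_j-p_i,\qquad h_i=\tfrac12\sum_j[p_j-p_i]_+^2,\qquad \pi_i=\sum_j[p_j-p_i]_+(h_i-h_j).$$
Note that $h_i\ge g_i^2/2$ and $\pi_i\ge g_i^3/2$. The *spread* of $p$ is $\max_ig_i$, and the *Nash gap* is $x\cdot g$. The best response set is $\mathfrak B(p)=\{u\in\mathbb X: u\cdot g=0\}$. We write $\oint$ for an integral over one period.

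### 2.1 Learning Rules

Under the best response rule $\mathcal T^{\rm BR}$, agents move to a best strategy at unit rate. Under the Smith rule $\mathcal T^{\rm Smith}$, a mass distribution $y$ moves with velocity
$$V(y,p)=\sum_{i,j}y_i[p_j-p_i]_+(e_j-e_i).$$
This expression is linear in $y$, and
$$V(y,p)\cdot g=-2y\cdot h,\qquad V(y,p)\cdot h=-y\cdot\pi,\qquad \|V(y,p)\|_1\le 2n\sum_i|y_i|g_i.\tag{1}$$

Fix finitely many rules
$$\mathcal T^k=\alpha_k\mathcal T^{\rm BR}+\lambda_k\mathcal T^{\rm Smith},\qquad \alpha_k,\lambda_k\ge0,\quad \alpha_k+\lambda_k>0,$$
with probabilities $m_k>0$ summing to one. Write $\langle\varphi\rangle=\sum_km_k\varphi_k$, $\bar\alpha=\langle\alpha\rangle$ and $\bar\lambda=\langle\lambda\rangle$. The covariance is $\sigma_{\alpha\lambda}=\langle\alpha\lambda\rangle-\bar\alpha\bar\lambda$, and the variances are $\sigma_{\alpha\alpha}$ and $\sigma_{\lambda\lambda}$. **We assume throughout that $\bar\alpha>0$.**

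### 2.2 Payoff Mechanism and Filippov Solutions

Each agent redraws its rule from $m$ at the times of an independent Poisson clock of rate $q$. Let $y_k\in m_k\mathbb X$ be the strategy distribution of the agents holding rule $k$, so that $x=\sum_ky_k$. The evolutionary dynamics model is
$$\dot y_k=f_k+q(m_kx-y_k),\qquad f_k=\alpha_k(m_ku-y_k)+\lambda_kV(y_k,p),\qquad u\in\mathfrak B(p).\tag{EDM}$$
As in [1], payoff signals and solutions are locally absolutely continuous, and the inclusion holds almost everywhere. The deviations $z_k=y_k-m_kx$ satisfy
$$\dot z_k=f_k-m_k\dot x-qz_k.\tag{2}$$

A *game* is a Lipschitz map $p=\mathcal F(x)$, with Lipschitz constant measured in the sup norm. It is *contractive* if
$$(x-\tilde x)\cdot(\mathcal F(x)-\mathcal F(\tilde x))\le-\nu\|x-\tilde x\|^2$$
holds for all states with $\nu=0$, and *strongly contractive* if it holds with some $\nu>0$.

We also allow finitely many unit-mass populations, each with $n$ strategies and each obeying (EDM). Their states and payoffs are then stacked, their Nash gaps are added, and spread is measured within each population. The Nash equilibria $\mathbb{NE}(\mathcal F)$ are the states with zero Nash gap.

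## 3 δ-Passivity and Nash Equilibria Seeking

We use an integral form of δ-passivity, which does not prescribe a storage function.

**Definition 1.** (EDM) is *δ-passive on a class of payoff signals* if there are $c,C>0$ such that
$$\int_0^T\dot x\cdot\dot p\,dt\ \ge\ c\int_0^Tx\cdot g\,dt-C\tag{3}$$
for all signals in the class, all solutions and all $T\ge0$.

In a contractive game, $\dot x\cdot\dot p\le0$ almost everywhere after summing over populations. Then (3) makes the Nash gap integrable. The gap is Lipschitz in time, so it tends to zero and $x(t)\to\mathbb{NE}(\mathcal F)$. On the other hand, a periodic solution with $\oint\dot x\cdot\dot p<0$ rules out (3), and also rules out every storage function of $(y,p)$.

Put $r_k=\alpha_kg+\lambda_kh$ and $\bar r=\bar\alpha g+\bar\lambda h$. The sum of the storage functions from [1] is
$$S=\sum_ky_k\cdot r_k .$$
Almost everywhere $u\cdot\dot g=0$, because $g\ge0$ and $u\cdot g=0$. Therefore $y_k\cdot\dot g=(m_ku-y_k)\cdot\dot p$. Also $y_k\cdot\dot h=V(y_k,p)\cdot\dot p$. This gives the balance
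$$\dot S-\dot x\cdot\dot p=\sum_k(f_k-qz_k)\cdot r_k=\dot x\cdot\bar r+\sum_k\dot z_k\cdot r_k.\tag{4}$$

## 4 Persistent Mixtures and Main Problem

Both extreme values of $q$ give convergence in every contractive game.

For $q=0$, (1) shows that the right side of (4) is at most $-\sum_k(\alpha_k^2\,y_k\cdot g+\lambda_k^2\,y_k\cdot\pi)$. Hence $\sum_ix_i\min(g_i,g_i^3)$ is integrable, and convergence follows as above.

By $q=\infty$ we mean the model in which $y_k=m_kx$. This is the hybrid rule $\bar\alpha\mathcal T^{\rm BR}+\bar\lambda\mathcal T^{\rm Smith}$. By [1, Theorem 1], it satisfies (3) with $c=\bar\alpha^2$ on signals with any given bound on the spread.

> **Main Problem.** Determine when δ-passivity and Nash equilibrium seeking extend from $q=\infty$ to finite $q$, and how large $q$ must be.

## 5 Main Results

**Theorem 1.** Fix the rules, their probabilities, $n$, and $R>0$. There is $q_0$ for which the following hold.

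- (i) If $\sigma_{\alpha\lambda}\ge0$ and $q\ge q_0$, then (EDM) is δ-passive on signals of spread at most $R$.
- (ii) For either sign of $\sigma_{\alpha\lambda}$, if $q\ge q_0(1+\ell)$, then (EDM) is δ-passive on signals of spread at most $R$ with $\|\dot p\|_\infty\le\ell$.
- (iii) Consider a contractive game with Lipschitz constant $L$ and any finite number of populations. Suppose that the hypotheses of (i) hold, or that $q\ge q_0(1+L)$. Then every solution along which the spread stays at most $R$ converges to $\mathbb{NE}(\mathcal F)$.

The next theorem shows that the covariance condition in (i) is necessary.

**Theorem 2.** Suppose that $q>0$ and $D>0$ satisfy
$$-q\left(\sigma_{\alpha\alpha}+\tfrac D2\sigma_{\alpha\lambda}\right)>\left\langle\alpha(\alpha+\lambda D)\left(\alpha+\tfrac12\lambda D\right)\right\rangle.\tag{5}$$
Then there is a strongly contractive game, with finitely many two-strategy populations and spread at most $2D$, that has a periodic solution with Nash gap bounded away from zero. Along this solution, payoffs within a population tie only at isolated times, and each population has $\oint\dot x\cdot\dot p<0$.

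If $\sigma_{\alpha\lambda}<0$, one fixed $D$ satisfies (5) for all large $q$. The two theorems therefore give an exact criterion.

**Corollary 1.** The following are equivalent.

- (a) $\sigma_{\alpha\lambda}\ge0$.
- (b) For every $n$ and $R$, and all sufficiently large $q$, (EDM) is δ-passive on signals of spread at most $R$.
- (c) For every $n$ and $R$, and all sufficiently large $q$, all solutions converge to the Nash set in all contractive multi-population games of spread at most $R$.

**Example 1.** Let agents alternate between pure best response and pure Smith, with any positive weights and probabilities. Then $\alpha_k\lambda_k=0$ and $\sigma_{\alpha\lambda}=-\bar\alpha\bar\lambda$, and the right side of (5) does not depend on $D$. Thus Theorem 2 applies for **every** $q\in(0,\infty)$. For unit weights and equal probabilities, (5) reads $D>2+4/q$.

**Example 2.** Let $0<s<\frac12$ and take two equally likely rules. The choices $(\alpha,\lambda)=(\frac12\pm s,\frac12\pm s)$ and $(\alpha,\lambda)=(\frac12\pm s,\frac12\mp s)$ define the same hybrid rule. The first satisfies (a). The second can cycle for all large $q$ in games of spread at most $6$, however small $s$ is. The hybrid rule alone therefore does not determine whether persistence is harmless.

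The number of populations in Theorem 2 depends on the parameters, and we do not claim that the orbit is stable. Under a stronger condition, which Example 1 satisfies, failure is robust and needs only one population.

**Theorem 3.** Suppose that $\langle\alpha\lambda\rangle<\frac12\bar\alpha\bar\lambda$. There are positive constants $c,C,R,q_1$ with the following property. For each $q\ge q_1$, there is an affine, strongly contractive game with one population, three strategies and Lipschitz constant at most $Cq$, in which all solutions from a nonempty open set of initial states have
$$x(t)\cdot g(t)\ge c\quad\text{and spread at most }R\qquad\text{for all }t\ge0 .$$

Thus $1+L$ in Theorem 1(iii) cannot in general be replaced by any $o(L)$ function. Moreover, the worst-case limiting Nash gap does not vanish as $q\to\infty$.

**Remark 1.** Three strategies is the minimum for one population. Indeed, (1) gives $p\cdot\dot x\ge S$. With two strategies, $p\cdot\dot x$ is the time derivative of a bounded function of $x_1$. Hence $S$ is integrable and the Nash gap tends to zero.

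## 6 Auxiliary Results and Proofs

The following lemma compares the Smith flow at one payoff vector with the storage at another.

**Lemma 1.** For $y\ge0$ and all $p,\tilde p$,
$$-V(y,\tilde p)\cdot g(p)\le y\cdot h(\tilde p)+y\cdot h(p),\tag{6}$$
$$-V(y,\tilde p)\cdot h(p)\le\tfrac13\,y\cdot\pi(\tilde p)+\tfrac23\,y\cdot\pi(p).\tag{7}$$

*Proof.* By linearity take $y=e_i$. Put $b_j=[p_j-p_i]_+$ and $\tilde b_j=[\tilde p_j-\tilde p_i]_+$. The left side of (6) is at most $\tilde b\cdot b\le\frac12\|\tilde b\|_2^2+\frac12\|b\|_2^2$, which proves (6).

For $b\ge0$ define
$$c_j(b)=\tfrac12\sum_l\left(b_l^2-[b_l-b_j]_+^2\right).$$
Then $h_i(p)-h_j(p)\le c_j(b)$, with equality when $p_j\ge p_i$. In particular $\pi_i(p)=b\cdot c(b)$. The Jacobian of $c$ has entries
$$\frac{\partial c_j}{\partial b_l}=\min(b_j,b_l)+\delta_{jl}\sum_s[b_s-b_j]_+ .$$
It is symmetric and positive semidefinite, since $\min(b_j,b_l)$ is the Gram matrix of the indicators of $[0,b_j]$. As $c$ is homogeneous of degree two, it is the gradient of the convex function $\Pi(b)=\frac13b\cdot c(b)$. Convexity gives $\tilde b\cdot c(b)\le\Pi(\tilde b)+2\Pi(b)$, which implies (7). ∎

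### 6.1 Proof of Theorem 1

Constants $C,C_0$ depend only on the rules, their probabilities, $n$ and $R$. We take $q$ large in terms of these, and all integrals are over $[0,T]$. Note that $h,\pi\le Cg$ and $0\le S\le C$. Define
$$(\mathcal A\varphi)(t)=\int_0^tqe^{-q(t-s)}\varphi(s)\,ds,\qquad\mathcal H\varphi=\varphi-\mathcal A\varphi,$$
$$G=\int x\cdot g,\qquad U=\sigma_{\alpha\alpha}\int\mathcal Au\cdot g .$$
Both $G$ and $U$ are nonnegative, and $\int\mathcal A\varphi\le\int\varphi$ whenever $\varphi\ge0$. From $\dot x\ge\bar\alpha u-C_0x$ we obtain
$$\mathcal Ax\le(1+C/q)\,x,\qquad x(t)\ge\bar\alpha\int_0^te^{-C_0(t-s)}u(s)\,ds.\tag{8}$$

**Step 1: decomposition.** Write $V=V(x,p)$ and $Z_i=\sum_k|z_{k,i}|$. Substituting $y_k=m_kx+z_k$ gives
$$f_k-m_k\dot x=m_k\left[(\alpha_k-\bar\alpha)(u-x)+(\lambda_k-\bar\lambda)V\right]+w_k,$$
where $|w_{k,i}|\le C(Z_i+Z\cdot g)$ by (1). Equation (2) gives
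$$\dot z_k=\mathcal H(f_k-m_k\dot x)-qe^{-qt}z_k(0).$$
By (1) and $u\cdot\bar r=0$, we also have $\dot x\cdot\bar r\le-\bar\alpha^2x\cdot g+CZ\cdot g$. Integrating (4) now yields
$$\begin{aligned}-\int\dot x\cdot\dot p\le{}&C-\bar\alpha^2G+\sigma_{\alpha\alpha}\int\mathcal H(u-x)\cdot g+\sigma_{\lambda\lambda}\int\mathcal HV\cdot h\\&+\sigma_{\alpha\lambda}\,\Xi+C\int(Z+\mathcal AZ)\cdot g,\end{aligned}\tag{9}$$
where $\Xi=\int[\mathcal H(u-x)\cdot h+\mathcal HV\cdot g]$.

**Step 2: the main terms.** Since $u\cdot g=u\cdot h=0$, (8) implies
$$\sigma_{\alpha\alpha}\int\mathcal H(u-x)\cdot g\le-U+CG/q,\qquad\int\mathcal H(u-x)\cdot h\le CG/q .$$
Next apply Lemma 1 with $y=x(s)$, $\tilde p=p(s)$ and $p=p(t)$, and average over $s$. This use of convexity follows the idea behind Zames–Falb multipliers [13]. Together with (1), it gives
$$\mathcal HV\cdot g\le-2x\cdot h+\mathcal A(x\cdot h)+(\mathcal Ax)\cdot h,$$
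$$\mathcal HV\cdot h\le-x\cdot\pi+\tfrac13\mathcal A(x\cdot\pi)+\tfrac23(\mathcal Ax)\cdot\pi .$$
By (8), each right side has integral at most $CG/q$. In particular $\Xi\le CG/q$.

**Step 3: the remainder.** We have
$$|(f_k-m_k\dot x)_i|\le C(\sigma_{\alpha\alpha}u_i+x_i+x\cdot g),$$
because the coefficient of $u$ vanishes when $\sigma_{\alpha\alpha}=0$. By (2) and (8),
$$Z_i\le Ce^{-qt}+\frac Cq\left(\sigma_{\alpha\alpha}\mathcal Au_i+x_i+\mathcal A(x\cdot g)\right).$$
The kernel of $\mathcal A^2$ is $q^2se^{-qs}$. It is at most $q^{3/2}e^{-qs}$ for $s\le q^{-1/2}$, and at most $e^{-C_0s}$ for larger $s$. Hence (8) gives $\mathcal A^2u\le q^{1/2}\mathcal Au+x/\bar\alpha$. It follows that
$$\int(Z+\mathcal AZ)\cdot g\le C+Cq^{-1/2}(G+U).$$
Substituting into (9),
$$-\int\dot x\cdot\dot p\le C-\bar\alpha^2G-U+Cq^{-1/2}(G+U)+\sigma_{\alpha\lambda}\Xi.\tag{10}$$
If $\sigma_{\alpha\lambda}\ge0$, the last term is at most $CG/q$. Then (3) holds with $c=\bar\alpha^2/2$ for large $q$, which proves (i).

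**Step 4: negative covariance.** If $\sigma_{\alpha\lambda}<0$, then $\sigma_{\alpha\alpha}>0$. Integrate $\Xi$ by parts, using $\mathcal H\varphi=q^{-1}\frac d{dt}\mathcal A\varphi$, $|\dot g_i|\le2\ell$ and $|\dot h_i|\le2n\ell g_i$. This gives
$$|\Xi|\le C+\frac1q\int\left(|\mathcal A(u-x)\cdot\dot h|+|\mathcal AV\cdot\dot g|\right)\le C+\frac{C\ell}q(G+U).$$
With (10), this proves (ii).

In the setting of (iii), $\|\dot x\|_\infty\le C$, so $\|\dot p\|_\infty\le CL$. After enlarging $q_0$, (3) holds in every population, and convergence follows from §3. ∎

### 6.2 Proof of Theorem 2

We first drive one population with a periodic payoff. We then couple phase-shifted copies so that a static game generates their payoffs.

For two strategies, put $d=p_2-p_1$. Let $\xi_k$ be the mass holding rule $k$ and playing strategy 1, let $X=\sum_k\xi_k$, and let $u\in[0,1]$ be the best response weight on strategy 1. Then $\dot x\cdot\dot p=-\dot X\dot d$, and
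$$\dot\xi_k=\alpha_k(m_ku-\xi_k)+\lambda_k\big([-d]_+(m_k-\xi_k)-[d]_+\xi_k\big)+q(m_kX-\xi_k).\tag{11}$$

The matrix $M=-\operatorname{diag}(\alpha)+q(m\mathbf 1^{\top}-I)$ is irreducible and Metzler, with column sums $-\alpha_k$ not all zero. It is therefore Hurwitz. For prescribed $(u,d)$, the transition matrix of (11) over an interval of length $t$ lies entrywise between $0$ and $e^{Mt}$. So each bounded $T$-periodic input has a unique periodic response, with $0\le\xi_k\le m_k$. A change in $d$ changes this response, uniformly in time, by at most a constant times the $L^1$ norm of the change over a period.

**Step 1: the input.** Let $u=1$ on $[-\varepsilon,0]$ and $u=0$ on the rest of the period, where $T>4\varepsilon$. Let $\xi^0$ be the response for $d=0$. Irreducibility gives $0<\xi^0_k<m_k$. Thus $X^0$ increases strictly while $u=1$ and decreases strictly otherwise, and its only maximum in a period is at $0$.

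Define the following function, which is linear in $\xi$:
$$\Lambda(s,\xi)=\sum_k\left(\alpha_ks+\tfrac12\lambda_ks^2\right)\left[q(m_kX-\xi_k)-(\alpha_k+\lambda_ks)\xi_k\right].$$
Condition (5) says exactly that $\Lambda(D,(m_k\alpha_k)_k)>0$. Moreover,
$$\xi^0(0)=(I-e^{MT})^{-1}\int_0^\varepsilon e^{Ms}(m_k\alpha_k)_k\,ds .$$
We can therefore fix $\varepsilon$ small and $T$ large so that $\Lambda(D,\xi^0(0))>0$.

Fix a continuous trapezoid $\chi$ on $[0,1]$ with height $D$, vanishing exactly at the endpoints. Make its sides steep enough that
$$\gamma:=\int_0^1\Lambda(\chi(s),\xi^0(0))\,ds>0 .$$
For small $\theta$, put $d(t)=\chi(t/\theta)$ on $[0,\theta]$ and $d=0$ on the rest of the period. The response is $\xi=\xi^0+O(\theta)$.

**Step 2: monotonicity on average.** We claim that, for small $\theta$,
$$I(\tau):=\frac1{\tau^2}\oint\big(X(t+\tau)-X(t)\big)\big(d(t+\tau)-d(t)\big)\,dt$$
has a positive infimum on $(0,T/2]$. Constants in this step are independent of $\theta$ and $\tau$.

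Put $Y_\alpha=\sum_k\alpha_k\xi_k$, $Y_\lambda=\sum_k\lambda_k\xi_k$, and
$$w=Y_\alpha-Y_\alpha(0)+(Y_\lambda-Y_\lambda(0))\,d .$$
Then $\dot X=\bar\alpha u-Y_\alpha(0)-Y_\lambda(0)d-w$. The function $w$ is Lipschitz uniformly in $\theta$, because $Y_\lambda-Y_\lambda(0)=O(\theta)$ on the support of $d$. Integration by parts gives
$$-\oint w\dot d=\oint\left(\dot Y_\alpha d+\tfrac12\dot Y_\lambda d^2\right)=\int_0^\theta\Lambda(d,\xi)\,dt=\gamma\theta+O(\theta^2).\tag{12}$$

Let $\varphi_\tau(t)$ be the mean of $\varphi$ over $[t,t+\tau]$. Then $I(\tau)=\oint\dot X_\tau\dot d_\tau$, and $\oint\dot d_\tau=\oint d_\tau\dot d_\tau=0$. For $\tau\le\varepsilon$, evaluating $\oint u_\tau\dot d_\tau$ by parts gives
$$I(\tau)=\frac{\bar\alpha}{\tau^2}\int_0^\tau(\tau-s)d(s)\,ds-\oint\tilde w\,\dot d.\tag{13}$$
Here $\tilde w$ is the average of $w$ against the triangular kernel of half-width $\tau$. It has the same Lipschitz bound as $w$, and $\tilde w-w=O(\tau)$. Consider three ranges of $\tau$.

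- *Small lags.* The first term in (13) is nonnegative, and $\oint|\dot d|=2D$. By (12), $I(\tau)\ge\gamma\theta-C\theta^2-C\tau$. This is at least $\gamma\theta/2$ when $\tau\le c_1\theta$, for a small constant $c_1$.
- *Intermediate lags.* For $c_1\theta\le\tau\le\varepsilon$, the first term in (13) is at least $\frac{\bar\alpha\theta}{2\tau}\int_0^{c_1/2}\chi$. The second is $O(\theta)$, by parts. Hence $I(\tau)\ge\theta$ on $[c_1\theta,c_2]$, for a small constant $c_2\le\varepsilon$.
- *Large lags.* For $c_2\le\tau\le T/2$,
$$\begin{aligned}\tau^2I(\tau)&=\oint d(t)\big(2X(t)-X(t+\tau)-X(t-\tau)\big)\,dt\\&=\theta\big(2X^0(0)-X^0(\tau)-X^0(-\tau)\big)\int_0^1\chi+O(\theta^2).\end{aligned}$$
The coefficient of $\theta$ is uniformly positive, by Step 1.

This proves the claim. Fix such a $\theta$.

**Step 3: removing ties.** Add to $d$ a small multiple of a continuous, periodic, piecewise linear function that is negative on $(-\varepsilon,0)$ and positive on $(0,T-\varepsilon)$. Keep the same $u$, which is now the unique best response except at two instants per period.

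Both $\dot X$ and $\dot d$ change by uniformly small amounts. We therefore retain $\inf I>0$ and $0<X<1$, with $|d|<5D/4$. Letting $\tau\to0$ shows that $\oint\dot x\cdot\dot p=-\oint\dot X\dot d<0$.

**Step 4: the game.** Take $N\ge3$ populations with
$$\mathbf X_j(t)=X(t+jT/N),\qquad\mathbf d_j(t)=d(t+jT/N).$$
The functions $\dot X$ and $\dot d$ have bounded variation. Thus $\dot X_\tau\dot d_\tau$ has bounded variation uniformly in $\tau$, and its $N$-point Riemann sums equal $I(\tau)+O(1/N)$ uniformly in $\tau$ and in the starting point. Fix $N$ large. Since $X$ and $d$ are Lipschitz, there is $c>0$ such that the increments between any two times satisfy
$$\Delta\mathbf X\cdot\Delta\mathbf d\ge c\left(\|\Delta\mathbf X\|_2^2+\|\Delta\mathbf d\|_2^2\right).$$

For small $\nu>0$, the curve $\mathbf v=\mathbf d-\nu\mathbf X$ lies in the interior of the box $Q=[-3D/2,3D/2]^N$. It satisfies $\Delta\mathbf X\cdot\Delta\mathbf v\ge c'\|\Delta\mathbf v\|_2^2$ for some $c'>0$. So the relation $\mathbf v(t)\mapsto\mathbf X(t)-c'\mathbf v(t)$ is monotone.

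We use three standard facts about monotone relations on $\mathbb R^N$ [14, Chapter 12].

- Every monotone relation has a maximal monotone extension.
- Adding the normal cone $N_Q$ preserves maximality if the domain meets the interior of $Q$.
- If $\mathcal R$ is maximal monotone and $c'>0$, then $(\mathcal R+c'I)^{-1}$ is an everywhere defined, monotone, Lipschitz map.

Let $\mathcal R$ be a maximal extension of our relation, and put $\Phi=(\mathcal R+N_Q+c'I)^{-1}$. This map is monotone and Lipschitz, takes values in $Q$, and sends $\mathbf X(t)$ to $\mathbf v(t)$. Give population $j$ the payoffs
$$\mathcal F^j(\mathbf X)=\big(-\Phi_j(\mathbf X)-\nu\mathbf X_j,\ 0\big).$$
For $\nu\le D/2$, this game is strongly contractive with spread at most $2D$, and the shifted responses form a solution. At every time some $\mathbf d_j$ is nonzero and $0<\mathbf X_j<1$. The Nash gap is thus continuous, periodic and positive. ∎

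### 6.3 Proof of Theorem 3

Let $x^*$ be an interior state, $\kappa>0$ and $0<\nu\le1$. Consider the game $p=-(a,b,0)$ with
$$a=\kappa q(x_2-x_2^*)+\nu(x_1-x_1^*),\qquad b=-\kappa q(x_1-x_1^*)+\nu(x_2-x_2^*).\tag{14}$$
It is strongly contractive, with $\dot x\cdot\dot p=-\nu(\dot x_1^2+\dot x_2^2)$ and Lipschitz constant at most $\kappa q+1$.

**Step 1: the limit system.** In the time $\tau=qt$, the limit as $q\to\infty$ will be
$$\frac{da}{d\tau}=\kappa W_2,\qquad\frac{db}{d\tau}=-\kappa W_1,\qquad W=\bar\alpha(u-x^*)+\bar\lambda V,\tag{15}$$
where $u\in\mathfrak B(p)$ and now $V=V(x^*,p)$. This system is Hamiltonian, like best response dynamics in zero-sum games [15]. Indeed, $H(a,b)=x^*\cdot\bar r$ is convex, coercive and zero only at the origin, and
$$\frac{dH}{d\tau}=W\cdot\frac{dp}{d\tau}=0,\qquad a\frac{db}{d\tau}-b\frac{da}{d\tau}=\kappa W\cdot p\ge\kappa H .$$
Solutions therefore run counterclockwise around each curve $H=E>0$ without stopping. Except at the three points where the best response changes, the velocity is a continuous function of position. So each level carries one periodic solution, up to phase.

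For periodic $\varphi$, now let $\mathcal A\varphi(\tau)=\int_0^\infty e^{-s}\varphi(\tau-s)\,ds$ and $\mathcal H\varphi=\varphi-\mathcal A\varphi$. Let $\Gamma(E)$ be the mean, along the solution at level $E$, of
$$W\cdot\bar r+\sigma_{\alpha\alpha}\mathcal Hu\cdot g+\sigma_{\alpha\lambda}(\mathcal Hu\cdot h+\mathcal HV\cdot g)+\sigma_{\lambda\lambda}\mathcal HV\cdot h.\tag{16}$$

**Proposition 1.** If $\langle\alpha\lambda\rangle<\frac12\bar\alpha\bar\lambda$, there are $x^*$, $\kappa$ and $0<E_1<E_2$ with $\Gamma(E_1)>0>\Gamma(E_2)$.

The proof is in the Appendix. Fix these choices.

**Step 2: uniform bounds.** In the game (14), we have $x\cdot g\ge x^*\cdot g$. Also $S\ge c_0(x\cdot g-1)$ for some $c_0>0$, since each $r_{k,i}$ is at least a positive multiple of $\min(g_i,g_i^2)$. Hence the spread on $\{S\le2E_2\}$ is bounded by some $R$ independent of $q$ and $\nu$. On this set, $x-x^*=O(1/q)$ and $\|f_k-m_k\dot x\|<B$ for a constant $B$.

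Put $\zeta_k=qz_k$. Equations (2) and (4) become
$$\frac{d\zeta_k}{d\tau}=f_k-m_k\dot x-\zeta_k,\qquad q\frac{dS}{d\tau}=-\nu(\dot x_1^2+\dot x_2^2)+\sum_k(f_k-\zeta_k)\cdot r_k,\tag{17}$$
where dots still denote derivatives in $t$. Let $\Omega$ be the set where $S\le2E_2$ and all $\|\zeta_k\|\le B$. A solution can leave $\Omega$ only through $S=2E_2$, and $|dS/d\tau|\le C/q$ inside $\Omega$.

**Step 3: averaging.** We claim that there is $\Theta>0$ such that, for all large $q$ and small $\nu$, solutions starting in $\Omega$ satisfy
$$S|_{\tau=0}=E_1\ \Rightarrow\ S|_{\tau=\Theta}>E_1,\qquad S|_{\tau=0}=E_2\ \Rightarrow\ S|_{\tau=\Theta}<E_2.\tag{18}$$

Fix $\Theta$ and take any sequence of solutions starting at a level $E\in\{E_1,E_2\}$, with $q\to\infty$ and $\nu\to0$. They eventually remain in $\Omega$ on $[0,\Theta]$. Along a subsequence, $(a,b,\zeta)$ converges uniformly and $u$ converges weak-*. The condition $u\cdot g=0$ passes to the limit, and $y_k\to m_kx^*$. The limit therefore solves (15) at level $E$.

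By (17), the limit of $\zeta_k$ differs by $O(e^{-\tau})$ from the periodic function
$$m_k\mathcal A\left[(\alpha_k-\bar\alpha)(u-x^*)+(\lambda_k-\bar\lambda)V\right].$$
Substituting this function into the second equation of (17) gives (16). Hence
$$q\left(S|_{\tau=\Theta}-E\right)\to\Theta\,\Gamma(E)+O(1),$$
with an error bounded independently of $\Theta$ and of the sequence. For large $\Theta$, the limit has the sign of $\Gamma(E)$. This proves (18).

**Step 4: trapping.** Fix a sufficiently small $\nu$. Start with $E_1<S<E_2$ and all $\|\zeta_k\|<B$. These conditions define a relatively open set of states, which is nonempty for large $q$.

By (18), no excursion of $S$ outside $[E_1,E_2]$ lasts longer than $\Theta$. Thus $S$ stays within $C\Theta/q$ of that interval, and for large $q$ it stays in $[E_1/2,2E_2)$. The spread then remains at most $R$, so $x\cdot g\ge S/C\ge E_1/(2C)$ at all times. ∎

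## 7 Conclusions

The δ-passivity theorems of [1] depend on the independence of successive rule choices, already for their two most familiar components. Within the cone of best response and Smith rules, with $\bar\alpha>0$, they extend to fast redraws on all bounded payoff ranges exactly when $\sigma_{\alpha\lambda}\ge0$.

Both counterexamples use the same mechanism. When a strategy has a small advantage, it attracts mainly agents with a large best response weight. Under negative covariance, these agents react weakly to large losses. If the strategy then becomes much worse, their exit rate rises as they redraw their rules. This delayed reaction sustains the oscillation.

Three cases remain open: slow redraws when $\sigma_{\alpha\lambda}\ge0$; static games with one population when $\frac12\bar\alpha\bar\lambda\le\langle\alpha\lambda\rangle<\bar\alpha\bar\lambda$; and the other pairwise comparison and excess payoff rules in [1].

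## Appendix: Proof of Proposition 1

The hypothesis implies $\bar\lambda>0$. For $D\ge1$ and small $\eta>0$, set
$$x^*=(\eta^2,\eta,1-\eta-\eta^2),\qquad\kappa=\frac1{\bar\alpha\eta},\qquad H_0=\bar\alpha D+\bar\lambda D^2,\qquad E_1=\eta^2H_0 .$$
We first let $\eta\to0$ with $D$ fixed.

**The orbit.** At level $E_1$ we have $x_i^*g_i\le\eta^2H_0/\bar\alpha$. Consequently
$$g_1=O(1),\quad g_2=O(\eta),\quad g_3=O(\eta^2),\quad V=O(\eta^2),$$
$$h_1=g_1^2+O(\eta),\quad h_2=O(\eta^2),\quad h_3=O(\eta^4).$$
The best response is successively 3, 1 and 2. Let $T_3,T_1,T_2$ be the corresponding durations, and let $T$ be their sum.

Start the first arc at $\tau=0$, where $(a,b)=(D,0)$. On this arc, $g_1=a$ and $da/d\tau=-1+O(\eta)$, until $a$ reaches $0$. Thus $T_3=D+O(\eta)$. Periodicity gives $\oint W=0$, so $T_2=\eta T+O(\eta^2T)$ and $T_1=O(\eta^2T)$. In particular $T\to D$.

Let $s(\tau)=D-\tau$ on $[0,D)$, extended periodically. On $(0,D)$ we have, boundedly and pointwise,
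$$g_1\to s,\qquad h_1\to s^2,\qquad \eta^{-2}V_1\to-2s .$$
The identity $\oint W_1=0$ then gives $\eta^{-2}T_1\to H_0/\bar\alpha$.

**The terms of (16).** We integrate each term over a period and divide by $\eta^2$. Below, $O(D^3)$ denotes a quantity whose upper limit in absolute value, as $\eta\to0$, is at most $CD^3$ with $C$ independent of $D$. In products involving $V$, only the first coordinate survives in the limit.

1. We have $W\cdot\bar r=-\bar\alpha E_1+\bar\alpha\bar\lambda V\cdot g+\bar\lambda^2V\cdot h$. This contributes
$$-2\bar\lambda^2\int_0^Ds^3\,d\tau+O(D^3)=-\tfrac12\bar\lambda^2D^4+O(D^3).$$

2. We have $|\oint\mathcal Hu\cdot g|=\oint\mathcal Au\cdot g\le\sum_iT_i\max g_i$, and $\max g_1\to D$. By the bounds above, this contributes $O(D^3)$.

3. On $[0,D)$ we have $\mathcal Hs=-1+De^{-\tau}/(1-e^{-D})$, so $\oint|\mathcal Hs|\le2D$. Both $\mathcal HV\cdot g$ and $\mathcal HV\cdot h$ therefore contribute $O(D^3)$.

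4. We have $\mathcal Hu\cdot h=-\mathcal Au\cdot h$. The second and third coordinates have integrals $o(\eta^2)$. The arc on which $u_1=1$ lies within $O(\eta)$ of $\tau=0$, modulo the period. Hence
$$\eta^{-2}\oint\mathcal Hu\cdot h\ \to\ -\frac{H_0}{\bar\alpha}\int_0^D\frac{e^{-\tau}(D-\tau)^2}{1-e^{-D}}\,d\tau=-\frac{\bar\lambda}{\bar\alpha}D^4+O(D^3).$$

Adding these terms with their coefficients in (16),
$$\liminf_{\eta\to0}\frac{T\,\Gamma(E_1)}{\eta^2}\ge\frac{\bar\lambda}{\bar\alpha}\left(\tfrac12\bar\alpha\bar\lambda-\langle\alpha\lambda\rangle\right)D^4-CD^3 .$$
Choose $D$ large and then $\eta$ small. This gives $\Gamma(E_1)>0$.

**The upper level.** Keep $x^*$ and $\kappa$ fixed, and let $E\to\infty$. The spread at level $E$ is uniformly of order $E^{1/2}$. By (1),
$$W\cdot\bar r\le-\bar\lambda^2x^*\cdot\pi\le-cE^{3/2}.$$
Inequality (7) with $y=x^*$ gives $\oint\mathcal HV\cdot h\le0$. The remaining terms of (16) are $O(E)$. Thus $\Gamma(E_2)<0$ for large $E_2$. ∎
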